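# Short proofs for tractable instances of interval data minmax regret problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Escoffier, Monnot and Spanjaard identified three tractable classes of minmax regret problems with nonnegative integer interval data: paths and bipartite perfect matchings of bounded regret, spanning trees with few intersecting intervals, and paths and bipartite perfect matchings in graphs of bounded treewidth and degree. We give short proofs for all three. We meet the stated running times, except that our test for zero regret in bipartite matching takes $O(n^3)$ time rather than $O(n^2)$. The proofs also extend the first class to every 0–1 minimization problem that is polynomial for nonnegative weights, and remove the degree restriction from the third.

*Key words:* Minmax regret; Interval data; Potentials; Shortest path; Spanning tree; Perfect matching

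## 1. Introduction

When the weights of a graph are known only up to intervals, the minmax regret criterion selects a solution whose largest possible distance from the optimum is as small as possible [13]. We study this criterion for directed $s$–$t$ paths (RSP), spanning trees (RST), perfect matchings (RPM) and bipartite perfect matchings (RBPM). These problems are NP-hard [3,4]; see [12] for recent inapproximability results.

Let $G=(V,E)$ have $n$ vertices and $m\ge2$ edges, with no loops or parallel edges (opposite arcs are allowed). The feasible solutions form a nonempty family of subsets of $E$. For $f\in\mathbb R^E$ and $\pi\subseteq E$, write $f(\pi)=\sum_{e\in\pi}f_e$. Each edge has an interval $[l_e,u_e]$ with nonnegative integer bounds, midpoint $c_e=(l_e+u_e)/2$ and width $d_e=u_e-l_e$. The edge is *degenerate* if $d_e=0$. We assume $u_{\max}=\max_e u_e\ge1$, since otherwise every solution is optimal.

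A *scenario* is a vector $w$ with $l\le w\le u$. The goal is to minimize the *max regret*
$$R(\pi)=\max_{w,\sigma}\,\bigl(w(\pi)-w(\sigma)\bigr),$$
where $w$ ranges over scenarios and $\sigma$ over feasible solutions. The *worst case scenario* of an edge set $\pi$ equals $u$ on $\pi$ and $l$ elsewhere. Its *best case scenario* equals $l$ on $\pi$ and $u$ elsewhere.

Escoffier, Monnot and Spanjaard [7] obtained the following results.

- **(A)** For RSP and RBPM, one can decide whether the minmax regret is at most $k$ in time $O(n^2m^k)$.
- **(B)** RST is solvable in time $O(2^km\log m)$ if only $k$ intervals meet another interval.
- **(C)** For treewidth $k$ and maximum degree $\Delta$, RSP is solvable in time $O((n+m)2^{\Delta(k+1)}((n-1)u_{\max})^{k+1})$. The same holds for RBPM with $n+1$ in place of $n-1$.

Their proofs are the only ones we know. For (A), they lower the regret one unit at a time, justify each step by double counting (splicing paths in one case, edge-colouring a regular multigraph in the other), and finish with a 2-approximation theorem. We read off the whole modification from one potential, and a single inequality handles both problems (Section 2). For (B), we enumerate scenarios instead of partial trees, which removes their edge-by-edge case analysis (Section 3). For (C), we use the same potentials on a tree decomposition of $G$ itself, with no line graph or interaction graph (Section 4). These proofs also answer the question in [7] about bounded regret for RST and RPM, and confirm the conjecture in [7] that (C) needs no degree bound.

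One case calls for a reservation. For RBPM with $k=0$, our algorithm and that of [7] both have to solve assignment problems from scratch. No $O(n^2)$ method for doing so is given in [7], and we claim only $O(n^3)$ in this case.

Several ingredients are borrowed. Lowering weights by $k$ units in total and then taking a midpoint solution is the idea of [7]. Midpoint solutions and comparisons such as (1) below come from Kasperski and Zieliński [11]. Lemma 1 is the familiar dominance argument behind "weak" or "possibly optimal" solutions [9,14]. Lemma 2 is the duality underlying the integer programs of [8,10]. Subtracting dual slacks from the weights of a given solution is a standard device of inverse optimization [2,15]. All three lemmas are proved below.

## 2. Bounded minmax regret

We begin with an argument that gives polynomiality for all four problems, and then sharpen the exponent for RSP and RBPM. For any two solutions,
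$$\max_w\bigl(w(\pi)-w(\sigma)\bigr)=u(\pi\setminus\sigma)-l(\sigma\setminus\pi)=c(\pi)-c(\sigma)+\tfrac12\,d(\pi\triangle\sigma). \tag{1}$$
The maximum is attained in the worst case scenario of $\pi$, and also in the best case scenario of $\sigma$. In particular, $R(\pi)$ is computed by one optimization in the worst case scenario of $\pi$. Moreover, if $\mu$ is a solution minimizing $c$, then (1) gives
$$d(\pi\triangle\mu)\le 2R(\pi)\quad\text{for every solution }\pi. \tag{2}$$

**Lemma 1** *If $\sigma$ is optimal in the best case scenario of a solution $\pi$, then $R(\sigma)\le R(\pi)$.*

**Proof.** The difference $w(\sigma)-w(\pi)$ is largest in that scenario, where it is at most $0$. Hence $w(\sigma)\le w(\pi)$ in every scenario. □

**Proposition 1** *Suppose that a minimum weight solution can be found in time $T\ge m$ for nonnegative weights. Then one can decide whether the minmax regret is at most $k$ in time $O(m^{2k}T)$. For fixed $k$, this is polynomial for RSP, RST, RPM and RBPM.*

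**Proof.** Compute $\mu$. For each set $X$ of at most $2k$ edges, find an optimal solution in the best case scenario of $\mu\triangle X$, and accept if its max regret is at most $k$.

Suppose $R(\pi)\le k$. By (2), the set $X$ of nondegenerate edges of $\pi\triangle\mu$ has at most $2k$ elements. The sets $\mu\triangle X$ and $\pi$ have the same best case scenario, so this $X$ leads to acceptance by Lemma 1. □

To bring the exponent down to $k$, we view RSP and RBPM as one problem. The *balance* of an arc set at a vertex is its indegree minus its outdegree. A *flow* is an arc set with balance $b_v$ at every vertex $v$, where $b$ is chosen as follows.

- For RBPM with sides $V_1,V_2$, orient the edges from $V_1$ to $V_2$, and let $b=-1$ on $V_1$ and $b=1$ on $V_2$. The flows are the perfect matchings.
- For RSP, let $b_s=-1$, $b_t=1$ and $b=0$ elsewhere. Every $s$–$t$ path is a flow. Every flow contains an $s$–$t$ path, which is no heavier in any scenario.

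We may therefore admit all flows as solutions without changing the minmax regret.

Given a *potential* $x\in\mathbb R^V$, put $p_e=x_j-x_i$ for each arc $e=(i,j)$. Then $p(\pi)=\sum_v b_vx_v$ is the same for all flows $\pi$. Call $x$ *compatible* with $\pi$ if
$$p_e\le u_e\quad(e\in\pi),\qquad p_e\le l_e\quad(e\notin\pi). \tag{3}$$
Let $H=(n-1)u_{\max}$.

**Lemma 2** *For every flow $\pi$, $R(\pi)$ is the minimum of $u(\pi)-p(\pi)$ over the potentials $x\in\{0,\dots,H\}^V$ compatible with $\pi$.*

**Proof.** Let $w$ be the worst case scenario of $\pi$, and let $\sigma$ be a path or matching optimal for $w$. Then $R(\pi)=u(\pi)-w(\sigma)$. Condition (3) says $p\le w$, and so implies $p(\pi)=p(\sigma)\le w(\sigma)$. It remains to find $x$ in the given range such that $p\le w$, with equality on $\sigma$.

For RSP, let $x_v$ be the $w$-distance from $s$ to $v$, or $H$ if $v$ is unreachable.

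For RBPM, add the reverse of each $e\in\sigma$ with weight $-w_e$. There is no negative cycle, since exchanging along it would improve $\sigma$. Let $x_v$ be $H$ plus the least weight of a possibly empty path ending at $v$.

In both cases $0\le x_v\le H$, the triangle inequality gives $p\le w$, and the arcs of $\sigma$ are tight. □

The next lemma is the main step. The weights $c-z$ in it may be negative.

**Lemma 3** *For every flow $\pi$ there is $z\in\mathbb N^E$ with $z(E)=R(\pi)$ such that every flow $\sigma$ minimizing $c-z$ satisfies $R(\sigma)\le R(\pi)$.*

**Proof.** Take a minimizing potential in Lemma 2. Put $z_e=u_e-p_e$ on $\pi$ and $z_e=0$ elsewhere, so that $z\in\mathbb N^E$ and $z(E)=z(\pi)=R(\pi)$.

As $p$ is constant on flows, $\sigma$ also minimizes $g=c-z-p$. We have $g_e=-d_e/2$ on $\pi$, and $g_e\ge d_e/2$ off $\pi$ by (3). Hence
$$0\ \ge\ g(\sigma)-g(\pi)\ \ge\ \tfrac12\,d(\pi\triangle\sigma).$$
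Thus $\pi$ and $\sigma$ differ only in degenerate arcs, and every scenario $w$ satisfies
$$w(\sigma)-w(\pi)=c(\sigma)-c(\pi)\le z(\sigma)-z(\pi)\le0. \qquad\square$$

**Proposition 2** *For RSP with $k\ge0$ and for RBPM with $k\ge1$, one can decide whether the minmax regret is at most $k$ in time $O(n^2m^k)$. For RBPM with $k=0$, time $O(n^3)$ suffices.*

**Proof.** For each $z\in\mathbb N^E$ with $z(E)\le k$, find a flow $\sigma_z$ minimizing $c-z$, and accept if $R(\sigma_z)\le k$. This is correct by Lemma 3.

For the running time we use the successive shortest path algorithm [1, Section 9.7]. Its input is a weight vector $w$ of arbitrary signs, an arc set $\sigma$, and a potential with $w\le p$ on $\sigma$ and $w\ge p$ off $\sigma$. If the balance vector of $\sigma$ is at $\ell_1$-distance $2q$ from $b$, it makes $q$ runs of Dijkstra's algorithm, each in time $O(n^2)$. It returns a flow minimizing $w$, together with a potential satisfying the same conditions. Two consequences follow.

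- Starting from $\sigma=\emptyset$ and $x=0$, any scenario is solved in one run for RSP and $n/2$ runs for RBPM.
- After $j$ weights change, $j$ runs restore optimality: first insert into $\sigma$, or delete from it, the at most $j$ arcs that violate the conditions.

Solve the scenario $c$, obtaining $\mu$, and then the worst case scenario of $\mu$. This takes time $O(n^2)$ for RSP and $O(n^3)=O(n^2m)$ for RBPM. Each $\sigma_z$ now takes at most $k$ runs. If $d(\sigma_z\triangle\mu)>2k$, discard $\sigma_z$ by (2). Otherwise the worst case scenarios of $\sigma_z$ and $\mu$ differ on at most $2k$ arcs, so $R(\sigma_z)$ takes at most $2k$ runs.

Each $z$ thus costs $O((k+1)n^2)$. Since $m\ge2$, the number of vectors $z$ is
$$\binom{m+k}{k}=m^k\prod_{i=1}^k\Bigl(\frac1i+\frac1m\Bigr)\le m^k\,\frac{(k+1)(k+2)}{2^{k+1}},$$
so the enumeration takes time $O(n^2m^k)$. □

Allowing negative weights also avoids the contraction of arcs with interval $[0,0]$ used in [7], which can change a directed instance. For example, give $(s,i)$ and $(j,t)$ the interval $[0,3]$, give $(s,j)$ and $(i,t)$ the interval $[2,2]$, and give $(i,j)$ the interval $[0,0]$. The minmax regret is $1$, but it becomes $2$ when $(i,j)$ is contracted.

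## 3. Bounded number of intersecting intervals

Averbakh and Lebedev [4] showed that exhaustive search solves RST when few intervals are nondegenerate. Result (B) counts intersecting intervals instead. It follows from Lemma 1, because Kruskal's algorithm sees only the order of the edges.

**Proposition 3** *RST is solvable in time $O(2^km\log m)$, where $k$ is the number of edges whose interval meets that of another edge.*

**Proof.** Find the set $J$ of these edges by sorting. Consider the $2^k$ scenarios with $w_e\in\{l_e,u_e\}$ on $J$ and $w_e=l_e$ elsewhere. In each one, run Kruskal's algorithm, breaking ties by a fixed numbering of the edges, and compute the max regret of its output by a second run. Return the best tree found.

Let $\pi^*$ be optimal for RST. One of our scenarios agrees on $J$ with the best case scenario of $\pi^*$. These two scenarios order all edges in the same way, since any comparison involving an edge outside $J$ is between disjoint intervals. They therefore yield the same tree, which is optimal for RST by Lemma 1. □

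As shown in [7], RSP remains NP-hard even when the intervals are pairwise disjoint. Potentials give this too. RSP is NP-hard on acyclic digraphs [4], and parallel arcs can be removed by subdivision. Number the vertices in topological order, put $x_i=2^i(u_{\max}+1)$, and translate the interval of each arc $e$ by $p_e$. The integers $2^j-2^i$ with $i<j$ are positive and distinct, so the intervals become disjoint. All $s$–$t$ paths gain the same weight, so regrets do not change.

## 4. Bounded treewidth

Lemma 2 turns RSP and RBPM into a joint minimization over a flow and a compatible potential. Like [7], we solve it by standard dynamic programming [5]. The degree enters the bound in (C) because the states in [7] record every arc incident with a bag. It suffices to record one balance per vertex.

A *tree decomposition* of $G$ is a tree of vertex sets, called *bags*, such that the ends of each arc share a bag and the bags containing any given vertex form a nonempty subtree. Its *width* is the largest bag size minus one, and the *treewidth* is the least possible width. For fixed treewidth $k$, a decomposition of width $k$ with $O(n)$ bags can be found in linear time [6].

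**Proposition 4** *Given a tree decomposition of width $k$ with $O(n)$ bags, RSP and RBPM are solvable in time $O\bigl((n+m)\,8^{k+1}((n-1)u_{\max})^{k+1}\bigr)$, whatever the maximum degree.*

**Proof.** Discard isolated vertices, attach an empty root bag, and assign each arc to one bag containing its ends.

A *partial solution* on an arc set $F$ consists of a subset $\pi\subseteq F$ and potentials in $\{0,\dots,H\}$ on the ends of the arcs of $F$, satisfying (3) on $F$. Its cost is $u(\pi)-p(\pi)$. A *table* holds partial solutions on one set $F$ and has a set of *open* vertices. The *signature* of an entry lists its potentials and balances at the open vertices. We keep only signatures whose balances lie in $\{-1,0,1\}$, and only one cheapest entry for each.

Start with one table per arc, listing all its partial solutions, with both ends open. Process the bags from the leaves to the root, with two steps at each bag.

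1. *Merge*, two at a time, the tables of its children and of its assigned arcs. A merge unites every pair of entries whose potentials agree at the common open vertices. Costs and balances add.
2. *Close* each open vertex $v$ absent from the parent bag. That is, keep the entries with balance $b_v$ at $v$ and remove $v$ from the open set.

By the definition of a tree decomposition, all open vertices lie in the current bag, and all arcs at a vertex have been merged into its table before it is closed. An entry at the root is therefore a flow with a compatible potential. By Lemma 2, its max regret is at most its cost.

Conversely, take a simple path or matching $\pi^*$ of least max regret, with a minimizing potential $x$ from Lemma 2. Every subset of $\pi^*$ has balances in $\{-1,0,1\}$, and both steps depend only on signatures and costs. By induction, each table has an entry with the same signature as the restriction of $(\pi^*,x)$ and no greater cost. So the root entry costs at most $R(\pi^*)$, and its flow is optimal. For RSP, return an $s$–$t$ path contained in it.

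Store each entry as a cost with back pointers. There are $O(n+m)$ table operations. In a merge, each of at most $k+1$ vertices has $H+1$ possible potentials and at most $7$ pairs of balances with sum in $\{-1,0,1\}$. Every operation thus takes time $O((k+1)7^{k+1}(H+1)^{k+1})$. This is $O(8^{k+1}H^{k+1})$, because $(1+1/H)^{k+1}\le(1+\frac1{n-1})^n\le4$. □

Proposition 4 contains both bounds in (C). If $\Delta\ge3$, then $8^{k+1}\le2^{\Delta(k+1)}$. If $\Delta\le2$, the treewidth is at most $2$ and $8^{k+1}$ is a constant.
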